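# How the Number of Constraints Affects the Complexity of Nonconvex All-Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the effort of solving a nonconvex quadratically constrained quadratic program (all-quadratic program) over the unit cube depends on the number $p$ of constraints and on the tolerance $\varepsilon$ allowed in the scaled objective and constraints. Let the dimension $n\ge2$ be fixed. We give a simplicial branch-and-bound algorithm that needs $O(p\,\varepsilon^{-(n-1)/2})$ arithmetic operations. Assuming the Strong Exponential Time Hypothesis, we then determine all running times of the form $p^\alpha\varepsilon^{-\beta}$ that any algorithm can achieve, up to factors polynomial in the bit length. They are exactly those with $\alpha\ge1$ and $\alpha+2\beta\ge n$. Under this hypothesis the exponent $n$ of the exact algebraic methods is therefore optimal, and the simplicial algorithm has the best exponent among all algorithms that are linear in $p$. Without any hypothesis, we prove that $\Omega(\min\{p,\varepsilon^{-1/2}\}^n)$ cells are needed in the worst case by every branch-and-bound method that splits by hyperplanes, uses cells with boundedly many vertices, and discards each cell on the basis of boundedly many constraints.

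**Key words:** Branch-and-bound, Global optimization, Indefinite quadratic constraints, Lower bounds, Strong Exponential Time Hypothesis

## 1. Introduction

A quadratic inequality can express a bilinear balance, a minimal distance between two points, or the requirement that a linear form avoid an interval. Such inequalities occur in pooling, packing, location and chance-constrained problems (see [21] and the references given there). This paper deals with the case in which they are numerous compared with the variables.

We consider the all-quadratic program

$$\begin{aligned}&\min\ f^0(x)\\&f^i(x)\le0,\quad i=1,\dots,p\\&x\in[0,1]^n\end{aligned}\tag{1}$$

where $p\ge1$ and $f^i(x)=x^TQ^ix+(d^i)^Tx+c^i$. The matrices $Q^i$ are symmetric, and all coefficients are rational numbers of at most $L$ bits. Linear constraints are counted among the $p$ constraints. We assume that the functions are scaled so that the absolute values of the entries of each $Q^i$ sum to at most 1. Let $D$ be the feasible set and $\bar f$ the optimal value, with $\bar f=\infty$ if $D=\emptyset$.

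For $0<\varepsilon<1$, a point of the cube is *$\varepsilon$-feasible* if $f^i(x)\le\varepsilon$ for $i=1,\dots,p$. To *solve* (1) with tolerance $\varepsilon$ means to return an $\varepsilon$-feasible point with $f^0(x)\le\bar f+\varepsilon$, or to state correctly that $D=\emptyset$. Running times refer to a random access machine, and $O^*$ hides factors polynomial in $L$, $\log p$ and $\log(1/\varepsilon)$. Unless stated otherwise, $n\ge2$ is fixed and constants may depend on it.

One approach to (1) is spatial branch-and-bound. Al-Khayyal et al. [1] use rectangles, Raber [21] uses simplices, and Linderoth [15] uses products of triangles and rectangles. The relaxation error is quadratic in the diameter of a cell. With regularly shaped cells this gives $O(\varepsilon^{-n/2})$ subproblems, each containing $p$ constraints. Raber's linear programs have only $n$ variables, and in his experiments the running time reacted much less to $p$ than that of the rectangular method. This raises the question of how weak the dependence on $p$ can be made, and at what price.

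A second approach comes from real algebraic geometry. It is exact, but it examines the arrangement of the constraint surfaces, and its cost is about $p^n$ or $p^{n+1}$ (Canny [6], Basu et al. [3, 4]).

The lower bounds that we know of do not decide whether either approach can be improved substantially. Oracle bounds for smooth functions [18] do not apply to explicitly given quadratics. Parameterized reductions, such as those of Knauer et al. [14] for norm maximization and of Ari and Hildebrand [2] for copositivity, exclude exponents $o(n)$ but do not identify the exponent. For $n=2$, the exponent 2 follows from the 3SUM conjecture, because covering a box by strips is 3SUM-hard [11]. Erickson and Seidel [10] obtain the exponent $n$ for a different problem, affine degeneracy, in a restricted decision tree model. Lower bounds for branch-and-bound with general branching directions, such as [9], concern integer programs of growing dimension.

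We determine the exponents. Under the Strong Exponential Time Hypothesis (SETH), Problem (1) can be solved in time $O^*(p^\alpha\varepsilon^{-\beta})$ if and only if

$$\alpha\ge1\quad\text{and}\quad\alpha+2\beta\ge n.\tag{2}$$

Thus a linear dependence on $p$ is possible, and its price is the factor $\varepsilon^{-(n-1)/2}$. The corner $(1,(n-1)/2)$ of the region (2) is attained by a modification of Raber's algorithm, and the corner $(n,0)$ by the algebraic approach. For growing $n$ we show, again under SETH, that programs with $Nn$ constraints and tolerance $N^{-2}$ require time $N^{(1-\delta)n}$ for every $\delta>0$ and every sufficiently large constant $N$. Here $N^n$ linear programs suffice.

For branch-and-bound methods of the usual kind no hypothesis is needed. We prove that they require $\Omega(\min\{p,\varepsilon^{-1/2}\}^n)$ cells, even if the splitting hyperplanes are chosen optimally, the cells are arbitrarily thin, and semidefinite relaxations of any fixed order are used.

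The two lower bounds are the main contribution. The upper bounds combine familiar ideas, which are credited where they are used.

Section 2 presents the simplicial algorithm and Section 3 the exact one. The lower bound for branch-and-bound methods is proved in Section 4. Section 5 contains the lower bounds for arbitrary algorithms and the proof of (2).

## 2. A simplicial branch-and-bound algorithm with constraint lists

Let $S=[v_0,\dots,v_n]$ be a simplex with diameter $\delta(S)$ and barycentric coordinates $\lambda_j(x)$. We use Raber's affine underestimator for the decomposition $Q^i=(Q^i+I)-I$, namely

$$l^i_S(x):=f^i(v_0)+\nabla f^i(v_0)^T(x-v_0)-\sum_{j=1}^n\lambda_j(x)\|v_j-v_0\|^2 .$$

The spectral radius of $Q^i$ is at most 1, and $\|x-v_0\|^2\le\sum_j\lambda_j(x)\|v_j-v_0\|^2\le\delta^2(S)$ on $S$. Hence

$$0\le f^i(x)-l^i_S(x)\le2\delta^2(S),\quad x\in S.\tag{3}$$

The hyperplanes $x_j=s2^{-\ell}$ and $x_j-x_k=s2^{-\ell}$ $(s\in\mathbb Z)$ cut the unit cube into the *simplices of level $\ell$*. This is the Kuhn triangulation. Each of these simplices lies in a grid cube of side $2^{-\ell}$, has squared diameter $n4^{-\ell}$, and consists of $2^n$ simplices of level $\ell+1$.

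The extrema of a quadratic function over a simplex can be found with $O(1)$ rational operations. Indeed, a minimizer on a face of least possible dimension is the unique stationary point on the affine hull of that face, so it suffices to solve one linear system per face.

The algorithm removes a constraint as soon as it holds on the whole current simplex, as is customary in interval methods [22].

ALGORITHM 1

**Initialization**

- $\mathcal X\leftarrow\emptyset$
- **For** each simplex $S$ of level 0 **Do** VISIT$(S,\{1,\dots,p\})$
- **If** $\mathcal X=\emptyset$ **Then** report $D=\emptyset$ **Else** return a minimizer of $f^0$ over $\mathcal X$

**Procedure** VISIT$(S,\mathcal A)$

- **If** $\min_Sf^i>0$ for some $i\in\mathcal A$ **Then** return
- $\mathcal A(S)\leftarrow\{i\in\mathcal A:\max_Sf^i>0\}$
- **If** $\mathcal A(S)=\emptyset$ **Then** add a minimizer of $f^0$ over $S$ to $\mathcal X$
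- **ElseIf** $2\delta^2(S)\le\varepsilon$ **Then** solve the LP $\min\{l^0_S(x):x\in S,\ l^i_S(x)\le0,\ i\in\mathcal A(S)\}$ and, if it is feasible, add an optimal solution to $\mathcal X$
- **Else** call VISIT$(S',\mathcal A(S))$ for each simplex $S'\subset S$ of the next level

The analysis rests on the following count.

LEMMA 1. *Divide $[0,1]^n$ into $m^n$ equal closed cubes. A polynomial $f$ of degree at most 2 takes both a positive and a nonpositive value on only $O(m^{n-1})$ of them.*

*Proof.* A hyperplane meets at most $n+1$ cubes in each column parallel to the axis of its largest coefficient. So there are $O(m^{n-1})$ cubes that contain a zero of some partial derivative which does not vanish identically.

On any other cube $f$ is monotone in each variable and attains its extrema at vertices. If it takes both kinds of values there, then the truth value of $f>0$ changes along an edge of the cube. This happens at most twice on each of the $n(m+1)^{n-1}$ grid lines, and an edge belongs to at most $2^{n-1}$ cubes. □

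THEOREM 1. *For fixed $n\ge2$, Algorithm 1 solves Problem (1) with $O(p\,\varepsilon^{-(n-1)/2})$ arithmetic operations, and in time $O^*(p\,\varepsilon^{-(n-1)/2})$.*

*Proof.* A removed constraint holds on all of $S$. Together with (3), this shows that every point of $\mathcal X$ is $\varepsilon$-feasible.

Let $x^\star$ be optimal and follow a chain of simplices containing it. None of them is discarded. The last one contributes either an optimal solution or an LP solution $x$ with

$$f^0(x)\le l^0_S(x)+\varepsilon\le l^0_S(x^\star)+\varepsilon\le\bar f+\varepsilon .$$

So the algorithm is correct.

Linear programs in fixed dimension can be solved in linear time [17]. A call of VISIT therefore costs $O(|\mathcal A|)$ operations, and the total cost is $O(p+\sum_S|\mathcal A(S)|)$. If $i\in\mathcal A(S)$, then $f^i$ takes both a positive and a nonpositive value on $S$. By Lemma 1, a given $i$ belongs to $O(2^{\ell(n-1)})$ lists of level $\ell$. These bounds form a geometric series, and at the last level $2^\ell=O(\varepsilon^{-1/2})$. All numbers that occur have length $O^*(1)$. □

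REMARK 1. Deleting simplices by comparison with the best known value can be added in the usual way. It is not needed for the worst-case bound.

## 3. An exact algorithm

The next theorem belongs to the folklore of arrangements (compare [6]). We include a proof because we need the exponent $n$, rather than $n+1$, and cannot assume general position.

We use three standard facts from [4, 5]. A set defined by a first-order formula of bounded length can be split by cylindrical decomposition, in time $O^*(1)$, into $O(1)$ connected cells of the same kind, each with an algebraic sample point. A one-dimensional cell is mapped homeomorphically onto an interval by one of the coordinates. Finally, $\dim(\operatorname{cl}V\setminus V)<\dim V$ for every nonempty semialgebraic set $V$.

THEOREM 2. *For fixed $n\ge2$, an exact algebraic optimal solution of (1) can be found, or $D=\emptyset$ recognized, in time $O^*(p^n)$.*

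*Proof.* For a cell $\sigma$ put

$$V_i:=\{x\in\sigma:f^i(x)>0\},\qquad\partial_i\sigma:=\sigma\cap(\operatorname{cl}V_i\setminus V_i).$$

To process $\sigma$, decompose the set of local minimizers of $f^0$ on $\sigma$ into cells and list their sample points as candidates. Then process the cells of $\partial_1\sigma,\dots,\partial_p\sigma$ recursively. We start with the cells of the cube. The dimension drops in each step, so all formulas have bounded length and $O(p^{n-d})$ cells of dimension $d$ are processed.

Suppose $D\ne\emptyset$. Then some processed cell $\sigma$ contains an optimal solution while no $\partial_i\sigma$ does. Every optimal solution in $\sigma$ has a feasible neighbourhood in $\sigma$ and is thus a local minimizer on $\sigma$. Let $\gamma$ be a cell of local minimizers that contains an optimal solution. A function on $\sigma$ has only countably many local minimum values, and $\gamma$ is connected, so $f^0$ is constant on $\gamma$. The optimal solutions therefore form an open and closed subset of $\gamma$. Hence the sample point of $\gamma$ is optimal.

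It remains to test the candidates for feasibility. The $O(p)$ point cells arising from a one-dimensional cell $\sigma$ are tested together. Each $V_i$ is a union of $O(1)$ intervals of $\sigma$, so sorting and one sweep do this in time $O^*(p)$. There are $O(p^{n-1})$ such cells $\sigma$. The other candidates number $O(p^{n-1})$ and are tested one at a time. □

Rounding this solution solves (1) with tolerance $\varepsilon$ in time $O^*(p^n)$.

## 4. A lower bound for branch-and-bound methods

A *splitting tree* is a finite binary tree of polytopes. Its root contains the cube, and the children of a node $K$ are the intersections of $K$ with the two closed halfspaces of some hyperplane. We call the tree a *$k$-local refutation* of (1) if for each leaf $K$ there are at most $k$ constraints without a common solution in $K\cap[0,1]^n$.

REMARK 2. Bisection of simplices or rectangles, at any edge and in any ratio, produces a splitting tree.

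Suppose that the bounding procedure works in a lifted space $\mathbb R^r$. It assigns to each constraint a convex set containing the lifts of all its solutions in $K\cap[0,1]^n$, and it discards $K$ if these sets have no common point. By Helly's theorem, such a procedure is $(r+1)$-local. This covers the linear programs of [21] with $r=n$, and those of [1] after projecting out the auxiliary variables of each constraint. It also covers Shor's relaxation and the moment relaxations of any fixed order, with $r$ depending only on $n$ and the order.

We first construct the programs. Put

$$q:=\binom n2+1,\qquad\eta:=\frac1{32q},$$

and let $\langle t\rangle$ be the distance from $t$ to the nearest integer.

LEMMA 2. *There are nonzero vectors $a_1,\dots,a_M\in\mathbb Z^n$ such that any $q$ of them span $\mathbb R^n$ and $\min_j\langle a_j^Ty\rangle\le\eta$ for every $y\in\mathbb R^n$.*

*Proof.* Choose distinct points $h_0,\dots,h_{32q}\in\mathbb Z^n$ such that the differences along every forest with $n$ edges on the index set are linearly independent. This is possible because each of the finitely many determinants is a nonzero polynomial in the points. Let the $a_j$ be the differences $h_r-h_s$, $r<s$.

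A graph without a forest of $n$ edges has at most $\binom n2$ edges, which gives the first property. Two of the numbers $h_r^Ty$ lie within $\eta$ of each other modulo 1, which gives the second. □

For a positive integer $U$ consider, on the box $[0,U]^n$, the constraints

$$4\eta^2-(a_j^Ty-s)^2\le0,\qquad j=1,\dots,M,\quad s\in\mathbb Z,\ |s|\le\|a_j\|_1U+1.\tag{4}$$

The constraints with index $j$ form *family $j$*. Together they say that $\langle a_j^Ty\rangle\ge2\eta$. By Lemma 2, every point of the box violates some constraint by at least $3\eta^2$.

Substitute $y=Ux$, divide by $(\|a_j\|_1U)^2$ and take $f^0=0$. This gives a program (1) with $O(U)$ constraints that has no $\varepsilon$-feasible point for some $\varepsilon=\Omega(U^{-2})$.

The $O(U)$ slabs excluded by (4) cover the box, so a volume argument gives only $\Omega(U)$ leaves. As in the lower bounds for convex and binary space partitions [8, 19], one has to exploit the fact that cells cannot cross. Our tool is the Macbeath region [16]. For a polytope $K$, a point $y\in K$ and a radius $\rho$ to be fixed below, let

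$$B(K,y):=\{z:y\pm z\in K,\ \|z\|\le\rho\},\qquad w_j(K,y):=\max_{z\in B(K,y)}a_j^Tz .$$

The set $B(K,y)$ is convex and symmetric, and the *widths* $w_j$ do not increase when $K$ shrinks. Put $C:=2M^2$.

LEMMA 3.

(i) *There is a $z\in B(K,y)$ with $|a_j^Tz|\ge w_j(K,y)/C$ for all $j$.*

(ii) *Let $K'=K\cap\{x:\nu^Tx\ge\beta\}$ contain $y$. Let $z\in B(K,y)$ satisfy $\nu^Tz\ge0$, and let $y'=y+tz$ with $0\le t\le1/2$. Then $y'\in K'$ and, for all $j$,*

$$\tfrac12w_j(K',y)\le w_j(K',y')\le3w_j(K',y)+t|a_j^Tz|.\tag{5}$$

(iii) *If $\|z\|<\rho$ for all $z\in B(K,y)$, then $K$ has a vertex within distance $n\rho$ of $y$.*

*Proof.* (i) Let $z_j$ attain $w_j$, and take $z=M^{-1}\sum_jt_jz_j$ with independent $t_j$ uniform in $[-1,1]$. Given the other coefficients, $a_j^Tz$ is uniform on an interval of length $2w_j/M$. So the $j$-th inequality fails with probability at most $1/(2M)$.

(ii) The point $y+2tz$ lies in $K'$. For $\zeta\in B(K',y)$ we have

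$$y'\pm\zeta/2=\tfrac12(y\pm\zeta)+\tfrac12(y+2tz)\in K'.$$

This gives $y'\in K'$ and the left inequality.

Now let $\zeta\in B(K',y')$. Since $y\pm\zeta/2=\frac12(y'\pm\zeta)+\frac12(y-tz)\in K$, we have $\zeta\in2B(K,y)$. Moreover $|\nu^T\zeta|\le\nu^Ty-\beta+t\nu^Tz$. Hence there is an $s\in[-t,t]$ with $|\nu^T(\zeta-sz)|\le\nu^Ty-\beta$. Because $\zeta-sz\in3B(K,y)$, it follows that $(\zeta-sz)/3\in B(K',y)$. This gives the right inequality.

(iii) Write $y$ as a convex combination of at most $n+1$ vertices, and let $v$ be one of weight at least $1/(n+1)$. Then $y\pm(v-y)/n\in K$, so $\|v-y\|/n<\rho$. □

THEOREM 3. *For every $n\ge2$ and $k\ge1$ there is a constant $R$ with the following property. In any $k$-local refutation of (4), every ball of radius $R$ inside $[0,U]^n$ contains a vertex of some leaf. Consequently the leaves have $\Omega(U^n)$ distinct vertices.*

*Proof.* Put

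$$\mu:=\eta/q,\qquad\Lambda:=2kC/\mu,\qquad\Gamma:=8\Lambda^q .$$

By Lemma 2 we can choose $\rho\ge\Lambda$ so large that $\|z\|<\rho$ whenever $|a_j^Tz|\le\Lambda\Gamma^{q^2}$ for $q$ different indices $j$. Let $R:=(q+n)\rho$.

We descend the tree with a moving point. A *state* consists of a node $K$, a point $y\in K$, a set $I$ of fewer than $q$ families and a number $T\ge1$ such that

$$\begin{aligned}&w_j(K,y)\le T\ \text{ and }\ \langle a_j^Ty\rangle\ge4\eta-|I|\mu,&&j\in I,\\&w_j(K,y)\ge\Lambda T,&&j\notin I.\end{aligned}\tag{6}$$

Thus the families in which the cell is thin at $y$ are satisfied with a margin. The first state consists of the root, the centre of the given ball, $I=\emptyset$ and $T=1$.

Each round below either stops or produces a new state. In the latter case it enlarges $I$, moves $y$ by at most $\rho$ and multiplies $T$ by at most $\Gamma^q$. So at most $q-1$ rounds are completed, $T\le\Gamma^{q(q-1)}$ throughout, and all points used lie in the given ball.

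*Step 1: the node of a state is not a leaf.* Take $z$ from Lemma 3(i) and consider the segment $y+tz$, $0\le t\le\mu/T$. It lies in $K$ and in the box. On it, the families $j\in I$ satisfy $\langle a_j^T(y+tz)\rangle\ge4\eta-q\mu\ge2\eta$. A single constraint of a family $j\notin I$ is violated only on a $t$-interval of length less than $C/(\Lambda T)=\mu/(2kT)$. Hence any $k$ constraints have a common solution on the segment, and $K$ is not a leaf.

*Step 2: descent.* Pass to a child containing $y$ for as long as (6) remains true. By Step 1, we arrive at a state whose node $K$ has a child $K'=K\cap\{x:\nu^Tx\ge\beta\}$ containing $y$ with $w_j(K',y)<\Lambda T$ for some $j\notin I$.

Suppose that $w_j(K',y)\le\Lambda\Gamma^qT$ for at least $q$ families. By the choice of $\rho$ and Lemma 3(iii), $K'$ has a vertex within $n\rho$ of $y$. This point is also a vertex of a leaf below $K'$, and it lies in the given ball. In this case we stop.

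Otherwise one of the $q$ intervals $(\Lambda\Gamma^iT,\Lambda\Gamma^{i+1}T]$, $0\le i<q$, contains none of the widths $w_j(K',y)$. Call this interval $(T_1,\Gamma T_1]$ and put

$$J:=\{j:w_j(K',y)\le T_1\}.$$

Then $I\subsetneq J$ and $|J|<q$.

*Step 3: moving the point.* Apply Lemma 3(i) to the parent $K$, and choose the sign of $z$ so that $\nu^Tz\ge0$. Let $j_0$ minimize $|a_j^Tz|$ over $J\setminus I$. By (6),

$$\tau:=1/|a_{j_0}^Tz|\le C/(\Lambda T)\le\mu/T .$$

As $t$ runs through $[0,\tau]$, each value $a_j^T(y+tz)$ with $j\in J\setminus I$ runs through an interval of length at least 1. It is within $4\eta$ of an integer for a fraction of at most $16\eta=1/(2q)$ of these $t$. So there is a $t\in[0,\tau]$ such that $y':=y+tz$ satisfies

$$\langle a_j^Ty'\rangle\ge4\eta,\qquad j\in J\setminus I .$$

For $j\in I$, the value $a_j^Ty$ has changed by at most $\tau T\le\mu$.

*Step 4: the new state.* By (5),

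$$w_j(K',y')\le3T_1+1\le4T_1\quad(j\in I\cup\{j_0\}),\qquad w_j(K',y')>4\Lambda^qT_1\quad(j\notin J).$$

Since $|J|<q$, there is a number $T'=4\Lambda^iT_1$ with $0\le i<q$ such that $(T',\Lambda T']$ contains no width $w_j(K',y')$ with $j\in J$. Put $I':=\{j\in J:w_j(K',y')\le T'\}$.

Then $I'\supset I\cup\{j_0\}$, and $(K',y',I',T')$ satisfies (6). Also $T'\le4\Lambda^q\Gamma^{q-1}T\le\Gamma^qT$, as required.

The process must therefore stop in Step 2. The last assertion follows by packing $\Omega(U^n)$ disjoint balls into the box. □

COROLLARY 1. *Fix $n\ge2$, $k$ and $V$. A branch-and-bound method that splits by hyperplanes, uses cells with at most $V$ vertices and has a $k$-local bounding procedure generates $\Omega(\min\{p,\varepsilon^{-1/2}\}^n)$ cells on some program (1) with at most $p$ constraints and tolerance $\varepsilon$.*

*Proof.* We may assume that $\min\{p,\varepsilon^{-1/2}\}$ is large. Take (4) with $U$ a small multiple of this number. No $\varepsilon$-feasible point exists, so the method must produce a $k$-local refutation. Now apply Theorem 3. □

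REMARK 3. On the programs (4) the bound is attained by the uniform Kuhn triangulation of mesh $\Theta(1/U)$. If the number of vertices per cell is not restricted, a tree of depth $d$ whose root is a simplex or a box still has $\Omega(U^n/d^n)$ leaves, since each leaf has $O(d^n)$ vertices.

## 5. Lower bounds for arbitrary algorithms

SETH [12] states that for every $\delta>0$ there is a $\kappa$ such that satisfiability of $\kappa$-CNF formulas with $v$ variables cannot be decided in time $O(2^{(1-\delta)v})$.

We also need the Sparsification Lemma [13], in the form quoted in [12]. For all $\kappa$ and $\theta>0$ there is a $\Delta$ with the following property. Any $\kappa$-CNF formula can be written, in time $2^{\theta v}\operatorname{poly}(v)$, as a disjunction of at most $2^{\theta v}$ $\kappa$-CNF formulas on the same variables, in each of which every variable occurs in at most $\Delta$ clauses.

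For an integer $N\ge2$, let $\mathcal Q(n,N)$ be the class of programs (1) with $n$ variables, at most $nN$ constraints, numerators and denominators of absolute value at most $N^3$, and tolerance $\varepsilon=N^{-2}$.

Encoding truth values by residues modulo primes goes back to Stockmeyer and Meyer [23], and grouping Boolean variables into blocks is standard in reductions from SETH [20]. The point of the next lemma is that one linear form can read residues of several coordinates at once, while its range stays almost as small as that of one coordinate. No auxiliary variables are needed, so nothing is lost in the exponent.

LEMMA 4. *Fix positive integers $\kappa$ and $g$. Let $b\ge b_0(\kappa,g)$ and $N:=2^{(b+1)(g+2\kappa)}$. Consider $ng$ unknowns with values in $\{0,\dots,2^b-1\}$, subject to conditions given by tables. Suppose that each condition involves at most $\kappa$ unknowns and each unknown occurs in at most $b^2$ conditions.*

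*Then a program in $\mathcal Q(n,N)$ with $f^0=0$ can be constructed in time $N\operatorname{poly}(n,\log N)$ such that it is feasible if the conditions can be satisfied, and has no $N^{-2}$-feasible point otherwise. Each of its constraints is concave, has a Hessian of rank one and involves at most $\kappa$ variables.*

*Proof.* Put $U:=2^{(b+1)g}$ and $A:=2^{(b+1)\kappa}$, so that $N=UA^2$. Assign each unknown $u$ to a coordinate $j(u)\in\{1,\dots,n\}$, with $g$ unknowns per coordinate.

Give each unknown a prime $\pi_u\in(2^b,2^{b+1})$, using different primes for unknowns that share a coordinate or a condition. An unknown conflicts with at most $g+\kappa b^2$ others, and the interval contains $\Omega(2^b/b)$ primes. So a greedy choice works for large $b$.

A vector $y\in\mathbb Z^n$ *encodes* the assignment

$$u=(y_{j(u)}\bmod\pi_u)\bmod2^b .$$

By the Chinese remainder theorem, every assignment is encoded by some $y\in\{0,\dots,U-1\}^n$.

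For a condition $\gamma$ with set of unknowns $W_\gamma$, put

$$P_\gamma:=\prod_{u\in W_\gamma}\pi_u,\qquad a_\gamma:=\sum_{u\in W_\gamma}\frac{P_\gamma}{\pi_u}\,e_{j(u)} .$$

Then $a_\gamma\ge0$ and $\|a_\gamma\|_1\le\kappa A2^{-b}\le A$. For $u\in W_\gamma$ and $y\in\mathbb Z^n$,

$$a_\gamma^Ty\equiv\frac{P_\gamma}{\pi_u}\,y_{j(u)}\pmod{\pi_u},$$

and the factor $P_\gamma/\pi_u$ is invertible modulo $\pi_u$. Thus the integer $a_\gamma^Ty$ determines the values of all unknowns in $W_\gamma$. Let $Z_\gamma$ be the set of integers in $[0,AU]$ for which these values satisfy $\gamma$.

We add $n$ further pairs $(a_\gamma,Z_\gamma)=(e_j,\{0,\dots,U\})$. The given conditions can then be satisfied if and only if

$$a_\gamma^Ty\in Z_\gamma\quad\text{for all }\gamma\tag{7}$$

has a solution $y\in[0,U]^n$.

For each $\gamma$ and each pair $s<s'$ of consecutive elements of $Z_\gamma\cup\{-1,AU+1\}$, impose

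$$(a_\gamma^Ty-s)(s'-a_\gamma^Ty)\le0.\tag{8}$$

Every solution of (7) satisfies (8).

Conversely, suppose that at some $y\in[0,U]^n$ all left-hand sides in (8) are at most $1/(8A)$. If $a_\gamma^Ty\in[s,s']$, then the larger factor is at least $1/2$, so the smaller one is at most $1/(4A)$. Since $a_\gamma^Ty\in[0,AU]$, it is within $1/(4A)$ of an element of $Z_\gamma$. In particular, $y$ is within $1/(4A)$ in the maximum norm of an integer point $\hat y$ of the box. The integer $a_\gamma^T\hat y$ is then within $(A+1)/(4A)<1$ of $Z_\gamma$ and hence belongs to it. So $\hat y$ solves (7).

Finally, substitute $y=Ux$ and divide (8) by $(AU)^2$. The quadratic part becomes $-a_\gamma a_\gamma^T/A^2$, which is scaled as required. The tolerance becomes $1/(8A^3U^2)\ge N^{-2}$. For large $b$ there are at most $n(1+gb^2)(AU+2)\le nN$ constraints, and all numerators and denominators are at most $N^3$ in absolute value. □

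THEOREM 4. *Assume SETH and let $0<\delta<1$.*

(a) *For no fixed $n\ge2$ is there an algorithm that solves $\mathcal Q(n,N)$ for all $N$ in time $O(N^{n-\delta})$.*

(b) *There is an $N_0$ such that for no fixed $N\ge N_0$ is there an algorithm that solves $\mathcal Q(n,N)$ for all $n$ in time $O(N^{(1-\delta)n})$.*

*Proof.* Note first that solving the program of Lemma 4 decides whether the conditions can be satisfied. If they can, a point must be returned. If they cannot, no point may be returned.

(a) Suppose that such an algorithm exists. Given $\kappa$, choose $g$ with

$$(1+2\kappa/g)(1-\delta/n)\le1-\delta/(2n).$$

Divide the $v$ variables of a $\kappa$-CNF formula into $ng$ blocks of $b=\lceil v/(ng)\rceil$ bits, adding dummy variables if necessary. Regard the blocks as unknowns, and merge all clauses that meet the same set of blocks into one condition. The number of conditions is bounded independently of $v$, so Lemma 4 applies for large $v$. It gives

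$$\log_2N=(1+2\kappa/g)\,v/n+O(1).$$

Since $n-\delta>1$, the construction and the algorithm together take time $N^{n-\delta}\operatorname{poly}(v)\le2^{(1-\delta/(2n))v}\operatorname{poly}(v)$. The saving $\delta/(2n)$ does not depend on $\kappa$. This contradicts SETH.

(b) Suppose that such algorithms exist for infinitely many $N$. Given $\kappa$, let $\Delta$ be the constant of the Sparsification Lemma for $\theta=\delta/4$. Choose $g$ and then $b_1\ge\max\{b_0(\kappa,g),\Delta\}$ such that

$$(1-\delta)(1+2\kappa/g)(1+2/b_1)\le1-\delta/2 .$$

Take one of these $N$ so large that the greatest $b$ with $2^{(b+1)(g+2\kappa)}\le N$ satisfies $b\ge b_1$.

For each sparse formula, form $ng$ blocks of $b$ bits, where $n=\lceil v/(bg)\rceil$, and take the clauses as conditions. A block occurs in at most $b\Delta\le b^2$ of them. Lemma 4 yields a program that we may regard as a member of $\mathcal Q(n,N)$, because decreasing the tolerance preserves the conclusion of the lemma. We have

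$$(1-\delta)\,n\log_2N\le(1-\delta)\Big(\frac v{bg}+1\Big)(b+2)(g+2\kappa)\le(1-\delta/2)v+O(1).$$

The total time for all sparse formulas is $2^{(1-\delta/4)v}\operatorname{poly}(v)$. As $\kappa$ was arbitrary, this contradicts SETH. □

REMARK 4. Part (b) is sharp. On a cube of side $1/N$, the tangent plane of $f^i$ at the centre, lowered by $1/(4N^2)$, underestimates $f^i$ with error at most $1/(2N^2)$. Hence $N^n$ linear programs solve $\mathcal Q(n,N)$. Exact feasibility of $nN$ quadratic constraints can be decided with $O(N)^n\operatorname{poly}(n,N)$ arithmetic operations [3]. So under SETH the base of the exponential growth in $n$ is $(p/n)^{1\pm o(1)}$ as the ratio $p/n$ grows.

The main result can now be proved.

THEOREM 5. *Assume SETH. Let $n\ge2$ be fixed and let $\alpha,\beta\ge0$. Problem (1) can be solved in time $O^*(p^\alpha\varepsilon^{-\beta})$ if and only if $\alpha\ge1$ and $\alpha+2\beta\ge n$. The "if" part does not need SETH.*

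*Proof.* For $\alpha\ge n$, use Theorem 2. For $1\le\alpha<n$, put $\theta=(\alpha-1)/(n-1)$ and run the algorithm with the smaller of the bounds in Theorems 1 and 2. Then

$$\min\{p^n,\ p\,\varepsilon^{-(n-1)/2}\}\le(p^n)^\theta\,(p\,\varepsilon^{-(n-1)/2})^{1-\theta}=p^\alpha\varepsilon^{-(n-\alpha)/2}.$$

This proves sufficiency.

To distinguish $p$ copies of the constraint $0\le0$ from the same list with one entry replaced by $1\le0$, an algorithm must inspect every constraint. Hence $\alpha\ge1$. On $\mathcal Q(n,N)$ the running time is $N^{\alpha+2\beta}\operatorname{poly}(\log N)$, so Theorem 4(a) gives $\alpha+2\beta\ge n$. □

A branch-and-bound tree also serves as a certificate. Under the nondeterministic version NSETH of the hypothesis [7], no other kind of certificate has a better exponent. NSETH states that for every $\delta>0$ there is a $\kappa$ such that unsatisfiability of $\kappa$-CNF formulas cannot be verified in nondeterministic time $O(2^{(1-\delta)v})$.

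COROLLARY 2. *Let $n\ge2$ be fixed. There is a nondeterministic algorithm with running time $O^*(p+\min\{p,\varepsilon^{-1/2}\}^n)$ that accepts only infeasible programs and accepts every program without an $\varepsilon$-feasible point. Under NSETH, the exponent $n$ cannot be replaced by a smaller number.*

*Proof.* If $p\le\varepsilon^{-1/2}$, use Theorem 2. Otherwise take the $O(\varepsilon^{-n/2})$ simplices of the first level with $2\delta^2(S)\le\varepsilon$. If there is no $\varepsilon$-feasible point, then by (3) the inequalities $l^i_S\le0$ have no common solution in $S$. By Helly's theorem, at most $n+1$ of them already have none. Guess these for each $S$ and check them.

The reduction in Theorem 4(a) is deterministic and produces a single program. It therefore turns a faster verifier into one for unsatisfiability that contradicts NSETH. □

REMARK 5. For fixed $n\ge2$, the proof of Theorem 4(a) also gives the following under SETH.

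- *A known feasible point does not help.* In Lemma 4, replace $U$ by $U'=2nU$, add the value $U'\|a_\gamma\|_1$ to each $Z_\gamma$, and minimize $\sum_jx_j$. The point $(1,\dots,1)$ is feasible. If the conditions can be satisfied, then $\bar f\le1/2$. Otherwise the rounded point $\hat y$ of any $\varepsilon$-feasible point uses an added value. It then has a coordinate equal to $U'$, so the objective value is at least $3/4$. The parameter $N$ grows only by the factor $2n$.
- *Convex constraints cost only one dimension.* Homogenize the constraints with a variable $x_0$ and add $x_j(x_j-x_0)\le0$ for all $j$. The resulting forms $F^i$ on $\mathbb R^{n+1}$ satisfy $F^i(\xi)\le0$ for a common $\xi\ne0$ exactly if the program is feasible. For small $\omega>0$ the sets $\{\xi:\|\xi\|^2+\omega F^i(\xi)\le1\}$ are ellipsoids, and their intersection contains a point of norm at least 1 exactly in this case. Exact norm maximization over $p$ concentric ellipsoids in $\mathbb R^{n+1}$ therefore admits no time bound $O^*(p^{n-\delta})$.
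- *Linear chance constraints have the same exponent.* Introduce the two inequalities $a_\gamma^Ty\le s$ and $a_\gamma^Ty\ge s$ for every $\gamma$ and $s\in Z_\gamma$. One inequality of each pair always holds, and for each $\gamma$ both hold for at most one $s$. Hence (7) is solvable exactly if a prescribed number of these inequalities can hold simultaneously. Deciding whether a given number of $p$ linear inequalities in $\mathbb R^n$ can be satisfied therefore admits no time bound $O^*(p^{n-\delta})$.

## 6. Conclusion

In fixed dimension $n\ge2$, and under SETH, the running times $p^\alpha\varepsilon^{-\beta}$ achievable for all-quadratic programs are those with $\alpha\ge1$ and $\alpha+2\beta\ge n$. A simplicial method with linear subproblems attains the corner at which the dependence on the number of constraints is linear. For methods that split by hyperplanes, use cells with boundedly many vertices and have local bounding procedures, the lower bound $\Omega(\min\{p,\varepsilon^{-1/2}\}^n)$ holds unconditionally. These are worst-case statements with constants depending on $n$, and we have made no computational experiments.

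Two questions remain open. For $p$ much larger than $\varepsilon^{-1/2}$, our results do not exclude a bound of additive form, such as $O^*(p+\varepsilon^{-n/2})$. Corollary 2 achieves this only for checking a certificate. Also, Theorem 3 does not cover radial subdivisions that are not obtained by successive hyperplane splits. For these only the conditional bounds of Section 5 apply.
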